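# Dispersion of Fixed-Length Strong Coordination for Full-Support Targets with a Unique Optimal Test Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of $n$ copies of a finite, full-support joint distribution over a noiseless link, when common randomness is too scarce for the link rate to reach the mutual information. Suppose the optimal test channel is unique, as it always is for binary alphabets. For every $L^1$ error $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(n^{1/5})$, we prove that the least link rate is $R^*+(\sqrt{\mathsf V}+o(1))Q^{-1}(\epsilon_n)/\sqrt n$, and we give a single-letter formula for $\mathsf V$. Achievability needs no uniqueness and holds for $\log(1/\epsilon_n)=o(n)$. The dispersion $\mathsf V$ is not in general the information variance. For doubly symmetric binary targets it can be smaller by any factor.

## I. Introduction

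Two nodes are strongly coordinated when the joint law of their actions is close in $L^1$ distance to an i.i.d. target. The asymptotic trade-off between communication and common randomness was found in [1]–[3]. Its end points are Wyner's common information [4] and the mutual information.

With unlimited common randomness, the finite-length corrections are well understood. There are second-order expansions [5], [6], moderate-deviation expansions [7], and third-order terms for symmetric channels [8]. When common randomness is absent or limited, related work includes a strong converse for Wyner's problem [9] and exact synthesis [10].

The work closest to ours is that of Cervia, Oechtering and Skoglund [11, Thms. 2 and 3]. They state inner and outer bounds of the form
$$\text{rate}\ \ge\ \text{mutual information}+Q^{-1}\big(\epsilon+O(n^{-1/2})\big)\sqrt{\text{information variance}/n}+\text{remainder}.\tag{1}$$
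We study vanishing errors, in the moderate-deviation setting of [12], and show that the information variance must in general be replaced by a smaller constant. We know of no earlier formula for this constant under limited common randomness.

The reason is that the joint type of the actions fluctuates in two ways. One part can be fixed by the codeword. The other comes from the conditional independence of the two actions, and behaves as added Gaussian noise. This noise can hide a truncation of the first part, even when the mass removed is much larger than $\epsilon$. We determine how much truncation can be hidden.

### A. Contributions

Throughout, the target has full support and the asymptotic link rate exceeds the mutual information.

*Inner bound.* Theorem 1 holds when $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$. It restricts the controllable fluctuation to an ellipsoid and repairs the output law with a small oscillating weight. That boundedly supported mixtures can approximate a Gaussian very well is known [13]–[15]. Here we need the exact exponent, in several dimensions and for lattice sums. We also adapt the test channel to the observed fluctuation, an idea used for side-information problems in [16].

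*Outer bound.* Theorem 2 matches the inner bound when $\log(1/\epsilon)=o(n^{1/5})$ and a uniqueness condition holds. It splits an arbitrary code into pieces whose joint type has a Gaussian component, to accuracy $\epsilon$. The splitting borrows from decompositions into tilts [17], [18] and from greedy decompositions of rectangles [19]. Anti-concentration on large rectangles appears in [20].

*Discussion of the result.* We determine when the dispersion equals the information variance, verify uniqueness for all binary targets, and evaluate the doubly symmetric case.

### B. Organization of the paper

Section II gives the model and Section III the results. Sections IV and V prove the two bounds, and Section VI discusses them. The Gaussian lemmas are in the appendices.

## II. System model and background

### A. Notation and preliminary results

Logarithms are natural. The target $\bar P=\bar P_{UV}$ has full support on a finite set $\mathcal U\times\mathcal V$, and $d=|\mathcal U||\mathcal V|-1$. Functions and measures on this set are matrices, with $s\cdot T=\sum_{u,v}s(u,v)T(u,v)$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_u$ for a point mass. The count matrix of the actions is $N=\sum_i\mathbf 1_{U_i}\otimes\mathbf 1_{V_i}$.

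The centered Gaussian density with covariance $\Gamma$ is $\varphi_\Gamma$, and $\varphi=\varphi_I$. The Gaussian tail function is $Q$, relative entropy is $\mathbb D$, and $\hat\nu(t)=\int e^{it\cdot y}\nu(dy)$.

For $\epsilon=\epsilon_n$, put
$$E=\log(1/\epsilon),\qquad D=\sqrt{2nE},\qquad \rho=D/n,\qquad \mathcal B_C=\{y:|y|\le C\sqrt E\}.$$
We always have $E\to\infty$ and $E=o(n)$. Hence $E+\log n=o(D)$ and $\rho\sim Q^{-1}(\epsilon)/\sqrt n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Let $\zeta$ be a normalized sum of $n(1-o(1))$ i.i.d. centered vectors with bounded or Gaussian coordinates and covariance at most $I$. Chernoff's bound over a finite net of directions gives, for fixed $x>0$,
$$\mathbb P\{|\zeta|^2>2xE\}\le e^{-(x-o(1))E}.\tag{2}$$

### B. Point-to-point setting

The encoder observes $U^n\sim\bar P_U^{\otimes n}$. Both nodes observe common randomness that is uniform on $\mathsf M_0$ values and independent of $U^n$. The encoder sends one of $\mathsf M$ messages, and the decoder outputs $V^n$. Both nodes may randomize privately.

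### C. Asymptotic case

By [2], a pair $(R,R_0)$ is asymptotically achievable if and only if some finite-valued $W$ with $U-W-V$ satisfies
$$I(U;W)\le R,\qquad I(UV;W)\le R+R_0.\tag{3}$$
Fix $R_0^*\ge0$ and let $R^*$ be the least corresponding $R$. We assume $R^*>I(U;V)$. Call $W$ *optimal* if it satisfies (3) at $(R^*,R_0^*)$.

The pairs that dominate some $(I(U;W),I(UV;W))$ form a closed convex set $\mathcal G$, with boundary point $g^*=(R^*,R^*+R_0^*)$. Its inward normals there are the multiples of $(1-\lambda,\lambda)$ for $\lambda$ in
$$\Lambda=\Big\{\lambda\in[0,1]:\min_{U-W-V}\big[(1-\lambda)I(U;W)+\lambda I(UV;W)\big]=R^*+\lambda R_0^*\Big\}.$$
This is a nonempty compact interval. It excludes $0$ because $R^*>I(U;V)$.

For an optimal $W$, let $a_w=P_{U|W=w}$ and $b_w=P_{V|W=w}$, and define
$$G=(\mathbf 1_U-a_W)\otimes(\mathbf 1_V-b_W),\qquad X=\mathbf 1_U\otimes b_W+a_W\otimes\mathbf 1_V-a_W\otimes b_W .$$
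Then $X+G=\mathbf 1_U\otimes\mathbf 1_V$. Since $G$ has mean zero given $(W,U)$ and also given $(W,V)$, the matrices $X$ and $G$ are uncorrelated. With $\imath$ denoting information density, put
$$\imath_\lambda=(1-\lambda)\,\imath(U;W)+\lambda\,\imath(UV;W),\qquad \Psi(u,v)=-(1-\lambda)\log\bar P_U(u)-\lambda\log\bar P(u,v).$$

**Lemma 1 (Supporting matrix).** For each $\lambda\in\Lambda$ there is a matrix $\Phi$ such that
$$H(a)+\lambda H(b)\le\Phi\cdot(a\otimes b)\quad\text{for all distributions }a,b.\tag{4}$$
Equality holds at each pair $(a_w,b_w)$ of each optimal $W$. With $\jmath=\Psi-\Phi$,
$$\jmath\cdot\bar P=R^*+\lambda R_0^*,\qquad \imath_\lambda=\jmath\cdot X+\Psi\cdot G.\tag{5}$$

*Proof.* The maximum of $H(U|W)+\lambda H(V|W)$ over $U-W-V$ is concave in the law of $(U,V)$. Let $\Phi$ be a supporting linear functional at the interior point $\bar P$. This gives (4).

The weighted information in the definition of $\Lambda$ equals $\Psi\cdot\bar P-H(U|W)-\lambda H(V|W)$, and an optimal $W$ minimizes it. This gives the equality cases and the first identity.

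Equality in (4) forces $a_w\propto e^{-\Phi b_w}$ and $b_w\propto e^{-\Phi^{\mathsf T}a_w/\lambda}$. Thus $-\log a_W(U)-\lambda\log b_W(V)-\Phi\cdot X$ depends only on $W$. Its mean given $W$ is zero, so it vanishes. This is the second identity. ∎

## III. Non-asymptotic case: definition and main results

**Definition 1 (following [11]).** The region $\mathcal R(\epsilon,n)$ consists of the pairs $(R,R_0)$ for which some code has $\mathsf M\le e^{nR}$, $\mathsf M_0\le e^{nR_0}$ and $\|P_{U^nV^n}-\bar P^{\otimes n}\|_1\le\epsilon$.

Fix an optimal $W$ and let $\Sigma_W=\operatorname{Cov}(G)$. Choose centered functions $f_1,\dots,f_d$, orthonormal in $L^2(\bar P)$, such that the variables $f_k\cdot G$ are uncorrelated. Let $\gamma_k\in[0,1]$ be their standard deviations. The variables $f_k\cdot X$ are then also uncorrelated, with standard deviations $r_k=\sqrt{1-\gamma_k^2}$.

Order the indices so that $r_k>0$ exactly when $k\le d'$. For $1\le k\le d'$, put
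$$\kappa_k=\frac{\operatorname{artanh}\gamma_k}{\gamma_k},\qquad \beta_k=\frac{\operatorname{Cov}(\imath_\lambda,f_k\cdot X)}{r_k},\qquad \beta_0=\Big(\operatorname{Var}\imath_\lambda-\sum_{k=1}^{d'}\beta_k^2\Big)^{1/2},$$
with $\kappa_k=1$ if $\gamma_k=0$. By (5), if $\jmath_k$ is the coefficient of $f_k$ in $\jmath$, then
$$\beta_k=r_k\jmath_k,\qquad\beta_0^2=\operatorname{Var}(\Psi\cdot G).\tag{6}$$

**Definition 2 (Coordination dispersion).** For $\lambda\in\Lambda$,
$$\sqrt{\mathsf V_\lambda}=\max\Big\{\sum_{k=0}^{d'}\beta_ky_k:\ \sum_{k=0}^{d'}y_k^2\le1,\ \ \sum_{k=1}^{d'}\kappa_ky_k^2\le1\Big\}.\tag{7}$$
By Lagrange duality, this is equivalent to
$$\mathsf V_\lambda=\inf_{0<\theta\le1}\Big[\frac{\beta_0^2}{\theta}+\sum_{k=1}^{d'}\frac{\beta_k^2}{\theta+(1-\theta)\kappa_k}\Big].$$

In both theorems, $\bar P$ has full support, $R^*>I(U;V)$ and $\epsilon_n\to0$. The rates are
$$R=R^*+L\rho,\qquad R_0=R_0^*+L_0\rho,\tag{8}$$
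for fixed reals $L,L_0$, with $L_0\ge0$ if $R_0^*=0$.

**Theorem 1 (Inner bound).** Let $W$ be any optimal variable, and let $\log(1/\epsilon_n)=o(n)$. If
$$L+\lambda L_0>\sqrt{\mathsf V_\lambda}\quad\text{for all }\lambda\in\Lambda,$$
then the pair (8) lies in $\mathcal R(\epsilon_n,n)$ for all large $n$.

**Theorem 2 (Outer bound).** Suppose that all optimal $W$ have the same matrix $\Sigma_W$, and let $\log(1/\epsilon_n)=o(n^{1/5})$. If the pair (8) lies in $\mathcal R(\epsilon_n,n)$ for infinitely many $n$, then
$$L+\lambda L_0\ge\sqrt{\mathsf V_\lambda}\quad\text{for all }\lambda\in\Lambda.$$

The hypothesis on $\Sigma_W$ holds when the optimal test channel is unique, meaning that the law of $(a_W,b_W)$ is unique. Proposition 1 proves this for binary alphabets.

**Corollary 1 (Matching bounds).** Let $R(\epsilon,n)$ be the least $R$ with $(R,R_0^*)\in\mathcal R(\epsilon,n)$, and let $\mathsf V=\max_{\lambda\in\Lambda}\mathsf V_\lambda$. Under the assumptions of Theorem 2,
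$$R(\epsilon_n,n)=R^*+\big(\sqrt{\mathsf V}+o(1)\big)\frac{Q^{-1}(\epsilon_n)}{\sqrt n}.$$

This is the case $L_0=0$ of the two theorems.

**Remark 1 (Fixed error).** The error may vanish arbitrarily slowly. A diagonal argument therefore gives
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Big|\frac{\sqrt n\,(R(\epsilon,n)-R^*)}{Q^{-1}(\epsilon)}-\sqrt{\mathsf V}\Big|=0.$$
So for these targets $\mathsf V$ is also the dispersion in the operational sense of [21].

## IV. Inner bound

*Outline of the proof of Theorem 1.* Soft covering reduces the task to writing the target, approximately, as a mixture of product laws with small information densities. On a long first block we obtain such a mixture by reweighting the i.i.d. one. A short second block then balances the two rate constraints.

### A. Preliminaries on soft covering

The next lemma is the likelihood-encoder construction of [2].

**Lemma 2.** Suppose that, given $J$, the pair $(U^n,V^n)$ has law $A_J\otimes B_J$. For every $\tau>0$, some code of sizes $\mathsf M,\mathsf M_0$ has error at most
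$$2\|P_{U^nV^n}-\bar P^{\otimes n}\|_1+2\,\mathbb P\Big\{\frac{A_J(U^n)}{\bar P_U^{\otimes n}(U^n)}>\tau\mathsf M\Big\}+2\,\mathbb P\Big\{\frac{A_J(U^n)B_J(V^n)}{\bar P^{\otimes n}(U^n,V^n)}>\tau\mathsf M\mathsf M_0\Big\}+2\sqrt\tau .$$

*Proof.* Draw independent copies $J(m,k)$ of $J$. Under a law $\Upsilon$, let $(m,k)$ be uniform and let $(U^n,V^n)\sim A_{J(m,k)}\otimes B_{J(m,k)}$. Use $\Upsilon(m|u^n,k)$ as encoder and $B_{J(m,k)}$ as decoder. The error is at most $\|\Upsilon_{U^nV^n}-\bar P^{\otimes n}\|_1$ plus the average over $k$ of $\|\Upsilon_{U^n|k}-\bar P_U^{\otimes n}\|_1$.

The law $\Upsilon_{U^n|k}$ is an average of $\mathsf M$ independent measures with mean $P_{U^n}$. Their parts above the threshold add at most twice the first probability to the expected distance from this mean. By a variance bound, the other parts add at most $\sum_{u^n}(\tau\bar P_U^{\otimes n}P_{U^n})^{1/2}\le\sqrt\tau$. The same argument applies to $\Upsilon_{U^nV^n}$. ∎

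### B. Coordination scheme on the first block

Let $n_1=n-O(D)$, to be specified in Section IV.D. Start from $n_1$ i.i.d. copies of $(W,U,V)$. Fix a small $\delta>0$ and constants $1<T<T'<2$. With independent standard Gaussians $Z_k$, define
$$\xi_k=\frac{\sum_if_k\cdot X_i}{r_k\sqrt{n_1}},\qquad y_k=\frac{\xi_k+\delta Z_k}{\sqrt{1+\delta^2}}\quad(k\le d'),\qquad z_k=\frac{f_k\cdot N}{\sqrt{n_1}}\quad(k\le d).$$

The coordinates of $(y,z)$ have unit variance. The only nonzero correlations are $r_k/\sqrt{1+\delta^2}$, between $y_k$ and $z_k$. We use Appendix B with these correlations. Its weights $\tilde\kappa_k$ tend to $\kappa_k$ as $\delta\to0$.

Lemma 6 gives a function $0\le w\le2$, supported on
$$\mathcal E=\Big\{y:\sum_k\tilde\kappa_ky_k^2\le2T'E\Big\},$$
such that $v=1_{\mathcal B_3}-w$ is orthogonal to the Hermite space $\mathcal H_{TE}$. Note that $|v|\le1$. The law $P^w$ of the first block has density $w(y)/\mathbb Ew(y)$ with respect to the i.i.d. law.

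### C. Analysis of the $L^1$ distance

Let $\Delta$ be the signed lattice measure $\Delta(\cdot)=\mathbb E[v(y)1\{z\in\cdot\}]$. We claim that
$$\|\Delta\|_1=o(\epsilon).\tag{9}$$

*High frequencies.* Write $t\cdot z=\sigma\cdot N+\text{const}$, where the matrix $\sigma$ vanishes in one fixed cell. Then $\mathcal T=\{t:\|\sigma\|_\infty\le\pi\}$ is a fundamental domain of frequencies. The characteristic function of $(y,z)$ satisfies
$$|\chi_n(\theta,t)|\le e^{-c(|\theta|^2+|t|^2)},\qquad t\in\mathcal T.\tag{10}$$
Indeed, if $|\theta|\ge c'|t|$, this follows from the Gaussian factor. Otherwise, for $c'$ small enough, two single-letter outcomes have phases differing by between $\frac12\|\sigma\|_\infty$ and $\frac32\|\sigma\|_\infty$. Each letter then contributes a factor of modulus at most $1-c|t|^2/n$.

We have $\hat\Delta(t)=(2\pi)^{-d'}\int\hat v(-\theta)\chi_n(\theta,t)\,d\theta$ and $|\hat v|\le\operatorname{poly}(E)$. So for large $C$, the frequencies outside $\mathcal B_C$ contribute at most $e^{-4E}$ to $\int_{\mathcal T}|\hat\Delta|^2$.

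*Low frequencies.* Let $\Gamma=\operatorname{Cov}(y,z)$. For complex $|s|\le(n/E)^{1/8}\sqrt E$, the moment generating function of $(y,z)$ is $\exp(s\cdot\Gamma s/2+O(|s|^3/\sqrt n))$, and the remainder is $o(E)$. Lemma 5 therefore applies with $\eta_n=e^{o(E)}$. Together with (10), it gives for $t\in\mathcal B_C$
$$\hat\Delta(t)=\int_{\mathcal B_{C'}}e^{it\cdot z}\int v(y)\,p(y,z)\,\varphi_\Gamma(y,z)\,dy\,dz+O(e^{-2E}),$$
where $C'$ is a large constant and $p$ is a polynomial of degree $o(E)$.

For each $z\in\mathcal B_{C'}$, the function $v\,p(\cdot,z)$ has $L^2$ norm $e^{o(E)}$. It is orthogonal to $\mathcal H_{(T-o(1))E}$, because multiplication by $p(\cdot,z)$ maps this space into $\mathcal H_{TE}$. By Mehler's formula (24), the inner integral is at most $e^{-(T-o(1))E}$ in modulus. The same bound follows for $\hat\Delta(t)$.

*Conclusion.* Parseval's identity gives $\sum_z\Delta(z)^2\le n^{-d/2}e^{-2(T-o(1))E}$. The ball $\mathcal B_3$ contains $O((nE)^{d/2})$ lattice points. Cauchy–Schwarz inside this ball and (2) outside it prove (9).

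Also $\mathbb P\{y\notin\mathcal B_3\}=o(\epsilon)$. By exchangeability, $\mathbb E[w(y)|U^{n_1},V^{n_1}]$ depends only on $z$. Hence
$$\mathbb Ew(y)=1+o(\epsilon),\qquad\|P^w_{U^{n_1}V^{n_1}}-\bar P^{\otimes n_1}\|_1=o(\epsilon).\tag{11}$$
In particular, $P^w$ is at most three times the i.i.d. law.

### D. Second block and rate conditions

Let $Ds_1$ and $Ds_2$ be the centered sums of $\imath(U_i;W_i)$ and $\imath(U_iV_i;W_i)$ over the first block. Let $\xi_0$ be the standardized sum of the $\Psi\cdot G_i$, or $0$ if $\beta_0=0$. It does not depend on $\lambda$, since $\Psi\cdot G=-\lambda(\log\bar P)\cdot G$. By (5) and (6),
$$D\big[(1-\lambda)s_1+\lambda s_2\big]=\sqrt{n_1}\sum_{k=0}^{d'}\beta_k\xi_k.$$

Under $P^w$ we have $y\in\mathcal E$. By (2), outside probability $o(\epsilon)$ we also have $|(\xi_0,\xi,Z)|^2\le2T'E$ and $|s_1|\le C$. Then $(\xi_0,\xi)/\sqrt{2E}$ satisfies both constraints in (7), with right-hand sides that tend to $1$ as $T'\to1$ and $\delta\to0$.

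Since $\Lambda$ is compact and $\mathsf V_\lambda$ is continuous, we can fix $T,T',\delta$ and $\eta>0$ so that on this event
$$(1-\lambda)s_1+\lambda s_2\le L+\lambda L_0-2\eta\quad\text{for all }\lambda\in\Lambda.\tag{12}$$

Define a vector $e$, depending only on $s_1$, by
$$e_1=L-2\eta-s_1,\qquad e_2=\eta-\min_{\lambda\in\Lambda}\frac{1-\lambda}{\lambda}e_1 .$$
Applying (12) at the minimizing $\lambda$ gives $s_2+e_2\le L+L_0-\eta$.

Moreover, $(1-\lambda)e_1+\lambda e_2\ge\lambda\eta>0$ on $\Lambda$. So for $|s_1|\le C$, the vectors $e$ form a compact subset of the interior of the tangent cone of $\mathcal G$ at $g^*$. By convexity, there is $t_0>0$ with $g^*+te\in\mathcal G$ for all these $e$ and all $0\le t\le t_0$.

Take $n_2=\lceil D/t_0\rceil$ and $n_1=n-n_2$. Given $s_1$, choose $W'$ with $U-W'-V$ whose two mutual informations are at most the coordinates of $g^*+(D/n_2)e$. If $|s_1|>C$, take $W'=W$. Generate the second block i.i.d. from $(W',U,V)$. Its actions have law $\bar P^{\otimes n_2}$ whatever the first block is, so (11) extends to length $n$.

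The information densities of $W'$ are bounded above by a constant and satisfy $\mathbb Ee^{-\imath}\le1$. By Chernoff's bound, their sums exceed their means by at most $O(\sqrt{n_2E})=o(D)$, outside probability $o(\epsilon)$.

Let $J$ consist of both auxiliary sequences and the first-block joint types of $(W,U)$ and of $(W,V)$. It determines $\xi$ and $s_1$, so $U^n$ and $V^n$ are independent given $J$. There are polynomially many types. Conditioning on them therefore raises the information densities by $O(E+\log n)=o(D)$, outside probability $o(\epsilon)$.

Altogether, with probability $1-o(\epsilon)$, the logarithms of the two ratios in Lemma 2 are at most $nR-\eta D/2$ and $n(R+R_0)-\eta D/2$. Lemma 2 with $\tau=\epsilon^4$ gives a code with error $o(\epsilon)$. This proves Theorem 1. ∎

## V. Outer bound

Fix $\lambda\in\Lambda$, and consider codes with rates (8) and error at most $\epsilon$, along a subsequence. Put $\mu=n^{-1/5}$ and $K=D/\mu$. The assumption $E=o(n^{1/5})$ gives
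$$\mu E\to0,\qquad\rho^2K\to0,\qquad n\rho^3\to0,\qquad K=o(n).\tag{13}$$

### A. One-shot constraints

Let $J$ be the pair formed by the message and the common randomness. Given $J=j$, the actions have a product law $A_j\otimes B_j$. Put $Y=-\log A_J(U^n)$ and $Y'=-\log B_J(V^n)$. We have
$$P_J(j)A_j\le\bar P_U^{\otimes n}/\mathsf M_0,\qquad P_J(j)\,A_j\otimes B_j\le P_{U^nV^n}.$$

Let $\mathcal A$ be the event that $P_J(J)\ge\epsilon/(\mathsf M\mathsf M_0)$, that $P_{U^nV^n}\le2\bar P^{\otimes n}$ at $(U^n,V^n)$, and that $|N-n\bar P|\le CD$. It has probability $1-O(\epsilon)$. On $\mathcal A$,
$$\begin{aligned}-\log\bar P_U^{\otimes n}(U^n)-Y&\le nR+E,\\ -\log\bar P^{\otimes n}(U^n,V^n)-Y-Y'&\le n(R+R_0)+E+1.\end{aligned}\tag{14}$$
Adding these with weights $1-\lambda$ and $\lambda$ gives
$$\Psi\cdot N-Y-\lambda Y'\le n\,\jmath\cdot\bar P+(L+\lambda L_0+o(1))D.\tag{15}$$
In particular, $\Phi\cdot N-Y-\lambda Y'\le CD$ on $\mathcal A$.

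### B. Domination by product measures

For a distribution $b$ on $\mathcal V$, let $a^{[b]}\propto e^{-\Phi b}$. By (4), its normalizing sum is at most $e^{-\lambda H(b)}$. Let $b_i^V$ be the law of $V_i$ given $(J,V^{i-1})$, and put $\zeta_i=-\Phi(U_i,V_i)-\lambda\log b_i^V(V_i)$. Then
$$\begin{aligned}\log\frac{A_J(U^n)}{\prod_ia^{[b_i^V]}(U_i)}&\le-Y+\sum_i\big[(\Phi b_i^V)(U_i)-\lambda H(b_i^V)\big]\\&=\Phi\cdot N-Y-\lambda Y'+\sum_i\big(\zeta_i-\mathbb E[\zeta_i|J,U^n,V^{i-1}]\big).\end{aligned}$$

The conditional means of $e^{|\zeta_i|/2}$ are bounded. So the martingale is at most $CD$ outside probability $\epsilon$.

Since $U^n$ and $V^n$ are independent given $J$, we may fix the best value of $V^n$ for each $j$. This gives product measures $a^0=\bigotimes_ia_i^0$, depending on $j$, with all $a_i^0(u)\ge c$. The same argument with $b^{[a]}\propto e^{-\Phi^{\mathsf T}a/\lambda}$ gives $b^0$. Outside probability $O(\epsilon)$,
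$$A_J(U^n)\le e^{CD}a^0(U^n),\qquad B_J(V^n)\le e^{CD}b^0(V^n).\tag{16}$$

### C. Decomposition of the code

Fix $j$ and write $A=A_j$. In norms and inner products, a product measure stands for the vector of its marginals.

Discard the sequences that violate (16) or have $A(u^n)<e^{-D}|\mathcal U|^{-n}$. Split the rest into polynomially many cells, according to the integer parts of $-\log A(u^n)$ and of the entries of $\sum_i\mathbf 1_{u_i}\otimes b_i^0$.

In each cell, start with the restriction $\tilde A$ of $A$. While $\tilde A$ has mass at least $e^{-D}$, repeat these steps.

1. Choose a product measure $a$ that maximizes $\log\mathbb E_a[\tilde A/a^0]-\mu|a-a^0|^2$.
2. Put $f=(\tilde A/a^0)/\mathbb E_a[\tilde A/a^0]$, and define the distribution $A_\alpha=fa$.
3. Subtract from $\tilde A$ the largest multiple $p_\alpha A_\alpha$ that leaves it nonnegative.

The support shrinks at each round, so the process stops. The mass left in all cells together is at most $\operatorname{poly}(n)e^{-D}=o(\epsilon)$.

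Comparison with $a^0$ shows that $e^{-D}\le\mathbb E_a[\tilde A/a^0]\le e^{CD}$, and that
$$|a-a^0|^2=O(K),\qquad A_\alpha\le e^DA\,a/a^0.\tag{17}$$
Comparison with any other product measure $a'$ gives
$$\log\mathbb E_{a'}f\le2\mu\langle a-a^0,a'-a\rangle+\mu|a'-a|^2.\tag{18}$$

Decompose $B_j$ in the same way into terms $q_\beta B_\beta$, with $B_\beta=f'b$. Up to mass $O(\epsilon)$, the code is now a mixture of *pieces* $\omega=(j,\alpha,\beta)$. A piece has law $A_\alpha\otimes B_\beta$ and weight $P(\omega)=P_J(j)p_\alpha q_\beta$.

Let $\bar a_i,\bar b_i$ be the marginals of $A_\alpha,B_\beta$. Let $\Sigma(a_i,b_i)$ be the covariance of $(\mathbf 1_U-a_i)\otimes(\mathbf 1_V-b_i)$ under $a_i\otimes b_i$. Put
$$x_\omega=\mathbb E_\omega N=\sum_i\bar a_i\otimes\bar b_i,\qquad\Sigma_\omega=\frac1n\sum_i\Sigma(a_i,b_i).$$
All estimates below are uniform over the pieces concerned.

### D. The joint type on a piece

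**Lemma 3.** For each fixed $C$, uniformly over complex matrices $s$ with $|s|\le C\rho$,
$$\mathbb E_\omega e^{s\cdot(N-x_\omega)}=(1+o(1))\,e^{n\,s\cdot\Sigma_\omega s/2}.$$

*Proof. Step 1: linear statistics.* For real functions $\theta_i$, take $a_i'\propto a_ie^{\theta_i}$. Then $|a_i'-a_i|=O(|\theta_i|)$ and
$$a_i'-a_i=H_i\theta_i+O(|\theta_i|^2),\qquad H_i=\operatorname{diag}a_i-a_ia_i^{\mathsf T}.$$
Now $\mathbb E_{A_\alpha}e^{\sum\theta_i(U_i)}=\mathbb E_{a'}f\cdot\prod_i\mathbb E_{a_i}e^{\theta_i}$. Hoeffding's lemma and (18) give
$$\log\mathbb E_{A_\alpha}e^{\sum_i\theta_i(U_i)}\le\sum_i\big\langle a_i+2\mu H_i(a_i-a_i^0),\theta_i\big\rangle+C|\theta|^2.\tag{19}$$
Both sides vanish at $\theta=0$, so the coefficient of $\theta_i$ equals $\bar a_i$. Thus linear statistics are sub-Gaussian about their means, and $|\bar a-a|=O(\mu\sqrt K)$.

*Step 2: noise operator.* Let $T_r$ be the operator on $L^2(a)$ that keeps each coordinate with probability $r$ and otherwise resamples it. Take $r=C_1\rho$, with $C_1$ chosen in Step 3. Then $T_rf(u^n)=\mathbb E_{a'}f$ for $a_i'=(1-r)a_i+r\mathbf 1_{u_i}$. By (18),
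$$\log T_rf(u^n)\le2\mu r\sum_i\langle a_i-a_i^0,\mathbf 1_{u_i}-a_i\rangle+2\mu r^2n.$$
Together with (19), this gives
$$\log\mathbb E_{A_\alpha}(T_rf)^2\le C(\mu^2rK+\mu r^2n)=O(\mu E)=o(1).$$
Hence $\|T_{\sqrt r}f-1\|^2_{L^2(a)}=\mathbb E_{A_\alpha}T_rf-1=o(1)$.

The kernel of $T_r$ is nonnegative and symmetric. So for every complex function $h$,
$$\|T_{\sqrt r}(fh)\|_{L^2(a)}^2\le\mathbb E_{A_\alpha}\big[|h|^2\,T_rf\big]\le(1+o(1))\|h\|_{L^4(A_\alpha)}^2.$$

Let $\ell=\sum_i(\mathbf 1_{U_i}-\bar a_i)\otimes b_i$, and split $b_i=b_i^0+(b_i-b_i^0)$. The first part of $\ell$ is bounded, because $A_\alpha$ lives on one cell. By (19), the second part is sub-Gaussian with variance parameter $O(K)$. Since $\rho^2K\to0$, the function $h=e^{s\cdot\ell}-1$ tends to zero in $L^4(A_\alpha)$. Therefore
$$\|T_{\sqrt r}(fe^{s\cdot\ell})-1\|_{L^2(a)}=o(1).\tag{20}$$
The same holds in $L^2(b)$ for $f'$ and $\ell'=\sum_ia_i\otimes(\mathbf 1_{V_i}-\bar b_i)$.

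*Step 3: interaction.* With $G_i=(\mathbf 1_{U_i}-a_i)\otimes(\mathbf 1_{V_i}-b_i)$,
$$N-x_\omega=\sum_iG_i+\ell+\ell'-\sum_i(\bar a_i-a_i)\otimes(\bar b_i-b_i).$$
The last term is deterministic. Its product with $s$ is $O(\rho\mu^2K)=O(\mu E)=o(1)$.

Let $m_i=\mathbb E_{a_i\otimes b_i}e^{s\cdot G_i}$. Then $\prod_im_i=\exp(n\,s\cdot\Sigma_\omega s/2+O(n\rho^3))$.

View $e^{s\cdot G_i}/m_i$ as the kernel of an operator from $L^2(b_i)$ to $L^2(a_i)$. Split each space into constants and centered functions. Both conditional means of $G_i$ vanish, so the operator has block form
$$\begin{pmatrix}1&O(\rho^2)\\O(\rho^2)&O(\rho)\end{pmatrix}=T_{\sqrt r}\,\Theta_i\,T_{\sqrt r},\qquad\Theta_i=\begin{pmatrix}1&O(\rho^{3/2})\\O(\rho^{3/2})&O(1/C_1)\end{pmatrix}.$$
Choose $C_1$ so that the last block has norm at most $1/2$. Then $\|\Theta_i\|\le1+O(\rho^3)$.

Thus $\Theta=\bigotimes_i\Theta_i$ has norm $1+o(1)$, and $\mathbb E_a[\Theta1]=1$. By (20),
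$$\frac{\mathbb E_\omega e^{s\cdot(\sum_iG_i+\ell+\ell')}}{\prod_im_i}=\mathbb E_a\Big[T_{\sqrt r}(fe^{s\cdot\ell})\ \Theta\,T_{\sqrt r}(f'e^{s\cdot\ell'})\Big]=1+o(1).\qquad∎$$

### E. Entropy and covariance of the pieces

On a piece, $Y$ and $Y'$ lie within $1$ of their means $Y_\alpha$ and $Y'_\beta$. Put $F_\omega=Y_\alpha+\lambda Y_\beta'-\Phi\cdot x_\omega$.

**Lemma 4.** The pieces with $F_\omega>E\sqrt K$ have total weight $O(\epsilon)$.

The proof uses the Hubbard–Stratonovich transform. Related entropy-efficient decompositions appear in [22].

*Proof.* Fix $j$. For a probability vector $p'$, let $A'=\sum_\alpha p'_\alpha A_\alpha$, with marginals $A_i'$. Since $A\ge\sum_\alpha p_\alpha A_\alpha$, the log-sum inequality gives
$$\mathbb E_{p'}Y_\alpha=H(A')+\mathbb D(A'\|A)\le\sum_iH(A_i')+\mathbb D(p'\|p).$$
The same holds for $B_j$. By (4) and $\lambda\le1$, every product law on $(\alpha,\beta)$ satisfies
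$$\mathbb E_{p'\otimes q'}F\le\mathbb D(p'\otimes q'\|p\otimes q).\tag{21}$$

Up to a function of $\alpha$ and a function of $\beta$, $F$ equals $\langle\mathbf a_\alpha,\mathbf b_\beta\rangle$. Here $\mathbf a_\alpha=(\bar a_i-a_i^0)_i$ and $\mathbf b_\beta=(-\Phi(\bar b_i-b_i^0))_i$. Both vectors have squared norm $O(K)$.

Put $t=K^{-1/2}$, and draw $(\alpha,\beta)$ from $\Pi\propto e^{tF}\,p\otimes q$. Observe $\Xi=\sqrt t(\mathbf a_\alpha+\mathbf b_\beta)+Z$, with $Z$ standard Gaussian. The likelihood cancels the cross term of $tF$, so $\alpha$ and $\beta$ are independent given $\Xi$. Also $I(\alpha,\beta;\Xi)=O(tK)$.

Averaging (21) over $\Xi$ gives $\mathbb E_\Pi F\le\mathbb D(\Pi\|p\otimes q)+O(tK)$. Since $t\le1$,
$$\log\sum_{\alpha,\beta}p_\alpha q_\beta e^{tF}=t\,\mathbb E_\Pi F-\mathbb D(\Pi\|p\otimes q)\le O(t^2K)=O(1).$$
Markov's inequality completes the proof. ∎

By (13), $E\sqrt K=o(D)$. From now on we keep only the pieces with
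$$F_\omega\le E\sqrt K,\qquad\mathbb P_\omega(\mathcal A)\ge1/2.\tag{22}$$
The discarded weight is $O(\epsilon)$. We claim that $\Sigma_\omega\to\Sigma_W$ uniformly over the kept pieces.

By Lemma 3, $N$ concentrates within $O(\sqrt n)$ of $x_\omega$. So (22) gives $x_\omega/n\to\bar P$. By (17) and $a_i^0\ge c$,
$$Y_\alpha\le H(A_\alpha)+D+O(\sqrt{nK})\le\sum_iH(\bar a_i)+o(n),$$
and likewise for $Y_\beta'$. Then (14) yields
$$\frac1n\sum_iH(\bar a_i)\ge H(U)-R^*-o(1),$$
$$\frac1n\sum_i\big[H(\bar a_i)+H(\bar b_i)\big]\ge H(UV)-R^*-R_0^*-o(1).$$

Take any weak limit of the empirical laws of $(\bar a_i,\bar b_i)$ along a sequence of kept pieces. By Carathéodory's theorem, some finitely supported law has the same means of $a\otimes b$, $H(a)$, $H(b)$ and $\Sigma(a,b)$. It defines an optimal auxiliary variable, so the mean of $\Sigma(a,b)$ is $\Sigma_W$. Since $|\bar a-a|^2+|\bar b-b|^2=o(n)$, compactness proves the claim.

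### F. Proof of the rate constraint

Use the coordinates $z_k=f_k\cdot N/\sqrt n$ for $k\le d$, and let $z_\omega=\mathbb E_\omega z$. In these coordinates $\Sigma_W=\operatorname{diag}(\gamma_k^2)$. Fix a small $\delta>0$ and put
$$\Gamma=\operatorname{diag}(\gamma_k^2+\delta),\qquad\Gamma_0=\operatorname{diag}(r_k^2+\delta),\qquad\Gamma_\omega=\Sigma_\omega-\Sigma_W+\delta I.$$
By the claim above, $\Gamma_\omega\to\delta I$.

*Removing the Gaussian component.* By a diagonal argument, Lemma 3 also holds with $C$ replaced by some $C_n\to\infty$. Apply Lemma 5 with covariance $\Gamma_\omega$, taking for $S$ the factor $1+o(1)$ of Lemma 3. Restrict $p\varphi_{\Gamma_\omega}$ to a large ball $\mathcal B_C$ and translate it by $z_\omega$.

The result is a *nonnegative* measure $\nu_\omega$, with density at most $2\varphi_{\Gamma_\omega}(\cdot-z_\omega)$, such that
$$\sup_t\Big|e^{-\delta|t|^2}\,\mathbb E_\omega e^{it\cdot z}-e^{-t\cdot\Gamma t/2}\,\hat\nu_\omega(t)\Big|\le\epsilon.$$
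For $t\in\mathcal B_C$ this follows from Lemma 5(b) and (c). For other $t$, both terms are at most $2e^{-\delta|t|^2/2}$.

Under $\bar P^{\otimes n}$, the moment generating function of $z$ is $\exp(s\cdot s/2+O(|s|^3/\sqrt n))$. Since $n\rho^3\to0$, the same construction applies. It gives a measure $\nu_0$ with density $(1+o(1))\varphi_{\Gamma_0}$ on a large ball.

Let $\nu=\sum_\omega P(\omega)\nu_\omega$. The code has error at most $\epsilon$, so
$$\sup_te^{-t\cdot\Gamma t/2}\,|\hat\nu(t)-\hat\nu_0(t)|=O(\epsilon).\tag{23}$$

*Pieces that the code must contain.* Let $(y_0,y_1,\dots,y_{d'})$ satisfy both constraints in (7) strictly. Put $y=(y_1,\dots,y_{d'},0,\dots,0)\in\mathbb R^d$.

After rescaling the coordinates, (23) is the hypothesis of Lemma 7, with $\tilde\gamma_k^2=(\gamma_k^2+\delta)/(1+2\delta)$. For small $\delta$ we have $\sum_k\tilde\kappa_ky_k^2<1$. So $\nu$ has mass at least $e^{-(|y|^2+o(1))E}$ within distance $O(E^{1/4})$ of $\sqrt{2E}\,\Gamma_0^{1/2}y$.

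Pieces whose mean $z_\omega$ is farther than $\delta^{1/4}\sqrt E$ from that point contribute at most $e^{-E/(2\sqrt\delta)+o(E)}\le e^{-2E}$ to this mass. The remaining pieces therefore have total weight at least $e^{-(|y|^2+o(1))E}$. By (6), each of them satisfies
$$\jmath\cdot x_\omega\ge n\,\jmath\cdot\bar P+D\Big(\sum_{k=1}^{d'}\beta_ky_k-C\delta^{1/4}\Big).$$

*The noise within a piece.* By Lemma 3 and (6), for every real $u$,
$$\frac1E\log\mathbb E_\omega e^{uE\,\Psi\cdot(N-x_\omega)/D}\to\frac{u^2\beta_0^2}{4}.$$
The Gärtner–Ellis theorem gives
$$\mathbb P_\omega\{\Psi\cdot(N-x_\omega)>D(\beta_0y_0-\delta)\}\ge e^{-(y_0^2+o(1))E}.$$

*Conclusion.* On a piece,
$$\Psi\cdot N-Y-\lambda Y'=\Psi\cdot(N-x_\omega)+\jmath\cdot x_\omega-F_\omega+O(1).$$
By (22) and the last two estimates, this is at least
$$n\,\jmath\cdot\bar P+D\Big(\sum_{k=0}^{d'}\beta_ky_k-C\delta^{1/4}-o(1)\Big)$$
with probability at least $e^{-(y_0^2+|y|^2+o(1))E}$.

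Since $y_0^2+|y|^2<1$, this probability is much larger than $\epsilon$. The event therefore meets $\mathcal A$, and (15) gives
$$L+\lambda L_0\ge\sum_{k=0}^{d'}\beta_ky_k-C\delta^{1/4}.$$
Let $\delta\to0$ and take the supremum over $(y_0,y)$. This proves Theorem 2. ∎

## VI. Discussion on the result

### A. Comparison with the information variance

Without its second constraint, (7) would give $\operatorname{Var}\imath_\lambda=|\beta|^2$. For $\beta\ne0$, the only maximizer would be $\beta/|\beta|$. Hence $\mathsf V_\lambda\le\operatorname{Var}\imath_\lambda$, with equality if and only if
$$\sum_{k=1}^{d'}(\kappa_k-1)\beta_k^2\le\beta_0^2.$$

### B. Binary targets

**Proposition 1.** If $|\mathcal U|=|\mathcal V|=2$, $\bar P$ has full support and $R^*>I(U;V)$, then the optimal test channel is unique.

*Proof.* Label both alphabets by $\pm1$ and fix $\lambda\in\Lambda$. By Lemma 1, each optimal pair $(a_w,b_w)$ maximizes $H(a)+\lambda H(b)-\Phi\cdot(a\otimes b)$.

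Maximize first over $b$, which has a unique maximizer. The critical points of the resulting function of the mean $m$ of $a$ are the fixed points of a map
$$g(m)=\tanh\big(c_1+c_2\tanh((c_3+c_2m)/\lambda)\big),\qquad c_1,c_2,c_3\in\mathbb R.$$
If $c_2=0$, there is one fixed point. Otherwise $g$ is increasing and, like $\tanh$, has negative Schwarzian derivative. So $(g')^{-1/2}$ is strictly convex and $g'=1$ at most twice. There are then at most three fixed points.

A local minimum separates any two maximizers, so there are at most two maximizing pairs $(a,b)$. Their weights are determined by $\bar P$. ∎

Now let $U$ be a uniform bit, let $V$ be its output through a binary symmetric channel with crossover probability $p\in(0,1/2)$, and take $R_0^*=0$. Then $R^*$ is Wyner's common information and $\Lambda=\{1\}$. By [4], $W$ is a uniform bit, $U=W\oplus N_1$ and $V=W\oplus N_2$. The noises are independent Bernoulli$((1-\sigma)/2)$, where $\sigma=\sqrt{1-2p}$.

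With tildes denoting centering,
$$N_1\oplus N_2=p+\sigma(\tilde N_1+\tilde N_2)-2\tilde N_1\tilde N_2.$$
Only the basis function $f_1\propto1\{u\ne v\}-p$ contributes to (7), and
$$\gamma_1=\sqrt{\frac p{1-p}},\qquad\beta_0=p\log\frac{1-p}p,\qquad|\beta_1|=\sqrt p\,\Big|2\operatorname{artanh}\sigma-\sigma\log\frac{1-p}p\Big|.$$
Consequently
$$\sqrt{\mathsf V}=\begin{cases}\sqrt{\beta_0^2+\beta_1^2}&\text{if }(\kappa_1-1)\beta_1^2\le\beta_0^2,\\[1mm] |\beta_1|/\sqrt{\kappa_1}+\beta_0\sqrt{1-1/\kappa_1}&\text{otherwise.}\end{cases}$$
The first case holds at $p=0.3$ and the second at $p=0.4$. As $p\to1/2$, we have $\kappa_1\to\infty$ and $\beta_0/\beta_1\to0$. Hence
$$\mathsf V/\operatorname{Var}\imath(UV;W)\to0.$$

This conflicts with the outer bound of [11, Thm. 3], when its dispersion is read as the information variance of the optimal test channel. At $\epsilon=1/n$, that bound requires an excess rate of at least $(1-o(1))\sqrt{\operatorname{Var}\imath(UV;W)\log n/n}$. Theorem 1 achieves $(1+o(1))\sqrt{2\mathsf V\log n/n}$, which is smaller for $p$ near $1/2$.

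### C. Scope of the bounds

We have not proved the outer bound for errors smaller than those in Theorem 2, for targets with zeros, or when optimal test channels have different matrices $\Sigma_W$. Our remainder is $o(\rho)$. For a fixed error, we claim only the limit in Remark 1.

## Appendix A. An Edgeworth expansion of growing order

**Lemma 5.** Work in a fixed dimension. Let $\Gamma$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Let $S$ be entire and real on real arguments. Suppose that $|S(s)-1|\le\eta_n\le e^E$ for complex $|s|\le C_n\sqrt E$, where $C_n\to\infty$. Then there is a real polynomial $p$ of degree $o(E)$ such that, for every fixed $C$ and all large $n$:

(a) $|p-1|\le2\eta_n$ on $\mathcal B_C$;

(b) $|\widehat{p\varphi_\Gamma}(t)-e^{-t\cdot\Gamma t/2}S(it)|\le e^{-CE}$ for $t\in\mathcal B_C$;

(c) $|p\varphi_\Gamma(x)|$ and $|\widehat{p\varphi_\Gamma}(x)|$ are at most $e^{E/c-c|x|^2}$ for all real $x$, with $c$ independent of $C$.

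*Proof.* Write $S-1=\sum_{j\ge0}S_j$ in homogeneous parts. Cauchy's estimate gives $|S_j(s)|\le\eta_n(|s|/(C_n\sqrt E))^j$. Let $k=\lceil E/\sqrt{\log C_n}\rceil$ and $\tilde S=1+\sum_{j\le k}S_j$. Define
$$p(x)=\mathbb E\,\tilde S(\Gamma^{-1}x+iZ),\qquad Z\sim\mathcal N(0,\Gamma^{-1}).$$
Shifting the contour in the Fourier inversion integral shows that $\widehat{p\varphi_\Gamma}(t)=e^{-t\cdot\Gamma t/2}\tilde S(it)$. For $|s|\le C\sqrt E$, we have $|S-\tilde S|\le2e^E(C/C_n)^k$. This proves (b).

For $j\le k$, the $L^j$ norm of $|Z|$ is $O(\sqrt E)$. Hence
$$|p(x)-1|\le\eta_n\sum_{j\le k}\Big(\frac{C'(|x|+\sqrt E)}{C_n\sqrt E}\Big)^j.$$
This proves (a). For all $x$, the right side is at most $2\eta_n(1+|x|/\sqrt E)^E\le2e^{E+\sqrt E|x|}$. The same bound holds for $|\tilde S(ix)-1|$, and (c) follows. ∎

## Appendix B. Truncation hidden by Gaussian noise

Fix numbers $\tilde\gamma_k\in(0,1)$. Let $y$ and $Z$ be independent standard Gaussian vectors, and put $z_k=\sqrt{1-\tilde\gamma_k^2}\,y_k+\tilde\gamma_kZ_k$. Let $\mathsf h_j$ be the orthonormal Hermite functions on $\mathbb R$. For a multi-index $m$, define
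$$h_m(y)=\prod_k\tilde\gamma_k^{-1/4}\,\mathsf h_{m_k}\big(y_k/\sqrt{\tilde\gamma_k}\big),\qquad\|m\|=\sum_km_k\operatorname{artanh}\tilde\gamma_k,\qquad\tilde\kappa_k=\frac{\operatorname{artanh}\tilde\gamma_k}{\tilde\gamma_k}.$$

Let $\mathcal H_x$ be the span in $L^2(dy)$ of the $h_m$ with $\|m\|\le x$. It is also spanned by the functions $y^m\exp(-\sum_ky_k^2/(2\tilde\gamma_k))$ with $\|m\|\le x$. Its dimension is polynomial in $x$.

We use the classical facts that $|\mathsf h_j|\le1$, that $\|\hat{\mathsf h}_j\|_1=O(\sqrt{j+1})$, and that $\mathsf h_j''(x)=(x^2-2j-1)\mathsf h_j(x)$. We also use Mehler's formula
$$\sum_j\tau^j\mathsf h_j(x)\mathsf h_j(x')=\frac1{\sqrt{\pi(1-\tau^2)}}\exp\Big(-\frac{(1+\tau^2)(x^2+x'^2)-4\tau xx'}{2(1-\tau^2)}\Big).$$
Taking $\tau=e^{-\operatorname{artanh}\tilde\gamma_k}$ in coordinate $k$ shows that the joint density of $(y,z)$ is
$$c\sum_me^{-\|m\|}h_m(y)h_m(z).\tag{24}$$

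**Lemma 6 (Truncation to the ellipsoid is possible).** Let $0<T<T'\le2$ and $\mathcal E=\{y:\sum_k\tilde\kappa_ky_k^2\le2T'E\}$. For large $E$, there is a function $0\le w\le2$, supported on $\mathcal E$, such that $1_{\mathcal B_3}-w$ is orthogonal to $\mathcal H_{TE}$.

*Proof.* Let $\|m\|\le TE$ and $y\notin\mathcal E$. Then
$$\sum_k\Big(\frac{y_k^2}{2\tilde\gamma_k}-m_k\Big)\operatorname{artanh}\tilde\gamma_k\ge(T'-T)E.$$
So $y_k^2/\tilde\gamma_k\ge2m_k+1+2cE$ for some $k$.

For $x\ge x_0=\sqrt{2j+1+cE}$, the differential equation and the maximum principle give $|\mathsf h_j(x)|\le e^{-\sqrt{cE}(x-x_0)}$. Since $m_k=O(E)$, it follows that $\int_{\mathcal E^c}h_m^2\le e^{-c'E}$.

Now solve for $\chi\in\mathcal H_{TE}$ the linear system
$$\int_{\mathcal E}\chi\,h_m=\int_{\mathcal B_3\setminus\mathcal E}h_m,\qquad\|m\|\le TE.$$
It has $\operatorname{poly}(E)$ unknowns. Its matrix differs from the identity by exponentially small entries, and its right side is exponentially small. So it has a solution with $\|\chi\|_\infty\to0$. Take $w=1_{\mathcal E}(1+\chi)$. ∎

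**Lemma 7 (Mass inside the ellipsoid is forced).** Let $\nu$ be a finite nonnegative measure. Let $\nu_0$ be a nonnegative measure whose density is at most $2\varphi$ and equals $(1+o(1))\varphi$ on $\mathcal B_2$. Suppose that
$$\sup_t\Big|\int\mathbb E[e^{it\cdot z}|y]\,(\nu-\nu_0)(dy)\Big|=O(e^{-E}).$$
Fix $y^*$ with $\sum_k\tilde\kappa_k(y_k^*)^2<1$. Then the ball of radius $E^{1/4}$ about $\bar y=\sqrt{2E}\,y^*$ has $\nu$-measure at least $e^{-(|y^*|^2+o(1))E}$.

The test function below is a square times a factor that changes sign, as in the classical theory of the moment problem.

*Proof.* Let $\chi^2$ be the Gaussian density with mean $\bar y$ and covariance $\operatorname{diag}(\tilde\gamma_k)$, where $\chi>0$. Expand $\chi$ in Hermite functions of the variables $y_k/\sqrt{2\tilde\gamma_k}$. The squared coefficients form the law of independent Poisson variables $m_k$ with means $\bar y_k^2/(4\tilde\gamma_k)$. Under this law, $\|m\|$ has mean $\frac E2\sum_k\tilde\kappa_k(y_k^*)^2$.

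Choose $T$ with $\sum_k\tilde\kappa_k(y_k^*)^2<T<1$. Let $\tilde\chi$ be the part of the expansion with $\|m\|\le TE/2$. Multiplication by $y_k$ shifts $m_k$ by $\pm1$, with factors $O(\sqrt{m_k+1})$. So Poisson tail bounds give $\|(1+|y|)(\tilde\chi-\chi)\|_2=O(e^{-cE})$.

Put
$$F(y)=\big(1-|y-\bar y|^2/\sqrt E\big)\,\tilde\chi(y)^2.$$
Then $F\in\mathcal H_{TE+O(1)}$ and $\|F-\chi^2\|_1\to0$. The coefficients of $F$ in the basis $h_m$ are therefore bounded, and $\|F\|_\infty\le\operatorname{poly}(E)$.

By (24), $h_m(y)/\varphi(y)=c^{-1}e^{\|m\|}\,\mathbb E[h_m(z)|y]$. Applying Fourier inversion to each $h_m$ and using the hypothesis gives
$$\Big|\int\frac F\varphi\,d(\nu-\nu_0)\Big|\le\operatorname{poly}(E)\,e^{(T-1)E}\to0.$$
Also $\int(F/\varphi)\,d\nu_0\to1$. Hence $\int(F/\varphi)\,d\nu\ge1/2$ for large $E$.

Outside the ball, $F\le0$. Inside it, $F/\varphi\le e^{(|y^*|^2+o(1))E}$. Since $\nu\ge0$, the lemma follows. ∎
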